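# RANDOMIZED GCV IN RIDGE REGRESSION: ASYMPTOTIC OPTIMALITY FOR GENERAL PROBES AND A NECESSARY AND SUFFICIENT CONDITION ON THE DESIGN

Claude

*Autonomous unpublished manuscript*

Girard (1991) proved that generalized cross-validation (GCV) stays asymptotically optimal when its trace term is estimated from one normal probe vector. His theorem assumes normal errors and Li's eigenvalue condition. We replace the eigenvalue condition by a weaker one, and show that the new condition is necessary as well as sufficient, for randomized and for exact GCV. We also obtain a rate of convergence. The probe needs only a variance bound on quadratic forms, which settles the case of Hutchinson's sign vectors, left open by Girard. Among iid errors with a finite fourth moment, the theorem holds exactly for the laws without atoms. Finally, deleting one term from the denominator of the criterion gives a selector of the same cost which needs no condition on the eigenvalues or on atoms.

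*Key words and phrases.* GCV, ridge regression, randomized trace estimation, asymptotic optimality, Rice's criterion.

## 1. Introduction

Let $\mathbf y_n=\mathbf f_n+\mathbf e_n$ be an observed vector in $\mathbb R^n$, with $\mathbf f_n$ deterministic and $\mathbf e_n$ centered with covariance $\sigma^2I$. Given a nonzero design matrix $X_n$ with $n$ rows, the ridge estimate of $\mathbf f_n$ and its loss are

$$\hat{\mathbf f}_n(h)=M_n(h)\mathbf y_n,\qquad M_n(h)=X_n(X_n^tX_n+hI)^{-1}X_n^t,\qquad L_n(h)=n^{-1}\|\mathbf f_n-\hat{\mathbf f}_n(h)\|^2 .$$

The *inefficiency* of a selector $\hat h$ is $L_n(\hat h)/\inf_hL_n(h)$. The selector is *asymptotically optimal* (a.o.) if its inefficiency tends to 1 in probability.

Both $C_L$ [Mallows (1973)] and GCV [Craven and Wahba (1979)] involve $\operatorname{tr}M_n(h)$, which is expensive in large problems. Girard (1989) estimated it by a quadratic form in a simulated normal vector $\mathbf w_n$, and Hutchinson (1989) used random signs. To treat such estimates together, let the *probe* $W_n$ be a random nonnegative definite matrix, and put

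$$\hat\mu_n(h)=\frac{\operatorname{tr}(W_nM_n(h))}{\operatorname{tr}W_n},\qquad \mathrm{RGCV}_n(h)=\frac{n^{-1}\|(I-M_n(h))\mathbf y_n\|^2}{(1-\hat\mu_n(h))^2}.$$

For $W_n=\mathbf w_n\mathbf w_n^t$ this is Girard's criterion, up to a factor free of $h$. For $W_n=I$ it is exact GCV. All criteria are minimized over the whole of $[0,\infty]$, with values at the endpoints defined as limits. We take the smallest minimizer, although our positive results hold for any minimizer.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $X_nX_n^t$, with mean $\bar\lambda$ and orthonormal eigenvectors $\mathbf u_i$. Put

$$r_n=\sigma^{-2}\inf_h nEL_n(h),\qquad \rho_n(k)=\Big(\sum_{i>k}\lambda_i\Big)^2\Big/\Big(n\sum_{i>k}\lambda_i^2\Big),$$

with $\rho_n(k)=0$ if $\lambda_{k+1}=0$. The classical assumptions are:

**(A.1)** $r_n\to\infty$.

**(A.2)** $\rho_n(k_n)\to0$ whenever $k_n/n\to0$.

**(A.3)** $r_n/n\to0$.

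Under these assumptions and normal errors, Li (1986) proved that GCV is a.o. He also showed by an example that GCV can fail on other designs. Theorem 3.4 of Girard (1991) extends Li's theorem to RGCV with a normal probe. In his Remark 4.1, Girard left the sign probe open, noting that signs violate a distributional condition behind Li's argument.

Later work has taken other directions. Li (1987) allowed nonnormal errors for discrete sets of parameters. Girard (1998) found the limit law of the excess loss of RGCV in kernel regression. For normal errors and exact traces, Kneip (1994) and Cao and Golubev (2006) proved oracle inequalities for ordered smoothers and splines, and Arlot and Bach (2009) and Golubev (2011) studied other selectors for unknown $\sigma$. Jahn and Kirilin (2025) bounded the error of GCV for spectral cut-off, up to constants and with the search limited to half of the range. Results for random designs, such as those of Patil, Wei, Rinaldo and Tibshirani (2021) and Stark and Dörnemann (2026), concern additive approximation of the out-of-sample risk. To our knowledge, neither the optimality of the sign probe in Girard's setting nor the exact class of designs on which GCV is a.o. has been established.

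Our purpose is to settle both questions. Throughout the paper, normality is replaced by the following assumption.

**(A.0)** There is a constant $\kappa\ge1$ such that $S=W_n$ and $S=\sigma^{-2}\mathbf e_n\mathbf e_n^t$ each satisfy $ES=I$ and $\operatorname{Var}\operatorname{tr}(SH)\le\kappa\operatorname{tr}H^2$ for all symmetric $H$.

The probe may depend on the errors in any way. If the coordinates of $\mathbf w$ are four-wise independent, with mean 0 and variance 1, then

$$\operatorname{Var}\langle\mathbf w,H\mathbf w\rangle=\sum_iH_{ii}^2\operatorname{Var}(w_i^2)+2\sum_{i\ne j}H_{ij}^2. \tag{1.1}$$

Thus (A.0) covers iid errors with a finite fourth moment, normal probes, sign probes, averages of such probes, and $W_n=I$.

Our condition on the design is:

**(A.2′)** $\limsup\rho_n(0)<1$, and (A.2) holds along every subsequence on which $\lambda_1/\bar\lambda\to\infty$.

It is implied by (A.2) and is strictly weaker (Remark 4.1). To control the criterion near $h=0$, let $\nu_n=\sum_i\lambda_n/\lambda_i$, where $0/0=1$, and consider:

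**(A.4′)** $\nu_n+n\langle\mathbf u_n,\mathbf y_n\rangle^2\to\infty$ in probability.

This holds for every design if the errors are iid with a continuous law. It holds for all errors under the auxiliary design condition (A.4) of Girard (1991). See Lemma 3.1.

We prove the following.

1. Under (A.1), (A.2′), (A.3) and (A.4′), RGCV is a.o., with an explicit rate (Theorem 3.2). This contains the theorems of Li and Girard.
2. For continuous iid errors and an independent probe, RGCV is a.o. for all signals satisfying (A.1) and (A.3) *if and only if* (A.2′) holds (Theorem 3.3).
3. For every iid error law with an atom, the conclusion of Girard's theorem can fail (Theorem 3.4). So atoms matter in the errors, but not in the probe.
4. If $(1-\hat\mu_n)^2$ is replaced by $1-2\hat\mu_n$, then (A.1) and (A.3) suffice for every design (Theorem 2.1).

## 2. Optimality of the randomized criteria of Mallows and Rice

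From now on we rescale so that $\sigma=1$, and usually omit the index $n$. Let $m_i=\lambda_i/(\lambda_i+h)$ and $a_i=1-m_i$ be the eigenvalues of $M$ and of $A=I-M$. Let $\theta_i,\varepsilon_i,z_i$ be the coordinates of $\mathbf f,\mathbf e,\mathbf y$ in the basis $(\mathbf u_i)$, and let $\omega_i=\langle\mathbf u_i,W\mathbf u_i\rangle\ge0$. Define the following functions of $h$:

$$B=\sum a_i^2\theta_i^2,\qquad V=\sum m_i^2,\qquad R=B+V=nEL,\qquad \mu=n^{-1}\sum m_i .$$

Then $B$ is nondecreasing, $V$ and $\mu$ are nonincreasing, and $n\mu^2\le V$. Let $h^*$ minimize $R$. Our rates involve

$$\eta_n=r_n^{-1/2}\log r_n,\qquad \tau_n=\max\{\mu(h):R(h)\le2r_n\}\le(2r_n/n)^{1/2}.$$

By (A.0), each of the vectors $\xi=(\varepsilon_i)$, $(\varepsilon_i^2-1)$ and $(\omega_i-1)$ satisfies

$$E\langle\xi,x\rangle^2\le\kappa\|x\|^2\qquad\text{for all }x\in\mathbb R^n. \tag{2.1}$$

In particular, $\|\mathbf e\|^2-n$ and $\operatorname{tr}W-n$ are $O_P(n^{1/2})$. We ignore the events $\operatorname{tr}W=0$ and $\mathbf y=0$, whose probabilities tend to 0. The letter $C$ denotes constants independent of $n$.

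Chaining along monotone families of smoothers goes back to Kneip (1994). Since only (2.1) is available here, we combine the classical dyadic argument of Rademacher and Menshov with a bound on the length of the ridge path.

**LEMMA 2.1.** *Let $\xi$ satisfy (2.1). Let $x(s)$, $s_0\le s\le s_1$, be a continuously differentiable curve with monotone coordinates. Suppose that $\|x(s_1)-x(s_0)\|\le D$ and that the curve has length at most $\Lambda$, where $\Lambda\ge D>0$. Then*

$$E\sup_s\langle\xi,x(s)-x(s_0)\rangle^2\le C\kappa D^2\log^2(2\Lambda/D).$$

PROOF. Put $F(s)=\langle x(s)-x(s_0),x(s_1)-x(s_0)\rangle$. Monotonicity gives $\|x(t)-x(s)\|^2\le F(t)-F(s)$ for $s\le t$, and $F(s_1)\le D^2$. Let $N=2^J$ be the least power of 2 with $N\ge(\Lambda/D)^2$. Divide $[s_0,s_1]$ into $N$ cells with equal increments of $F$.

At each of the $J+1$ dyadic levels, the squared norms of the increments of $x$ over the blocks of cells sum to at most $D^2$. Hence the largest increment of $\langle\xi,x\rangle$ at that level has second moment at most $\kappa D^2$. Every cell endpoint is reached from $s_0$ using at most one block of each level. The maximum over endpoints therefore has second moment at most $(J+1)^2\kappa D^2$.

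On a cell with left endpoint $t$,

$$\sup_s\langle\xi,x(s)-x(t)\rangle^2\le2\int|\langle\xi,x(s)-x(t)\rangle|\,|\langle\xi,x'(s)\rangle|\,ds .$$

By (2.1), the expectation is at most $2\kappa DN^{-1/2}$ times the length of the curve on that cell. These bounds sum to at most $2\kappa D^2$. □

**PROPOSITION 2.1.** *Assume (A.1). Let $\xi$ satisfy (2.1), and let $x(h)$ be one of the vectors $(m_i)$, $(m_i^2)$, $(a_i\theta_i)$, $(a_i^2\theta_i)$. Then*

$$\sup_h|\langle\xi,x(h)\rangle|/R(h)=O_P(\eta_n).$$

PROOF. Let $v\ge2$, and let $0<h_0\le h_1<\infty$ satisfy $R(h_0)\le v$ and $R(h_1)\le v$. On $[h_0,h_1]$ both $B$ and $V$ are at most $v$. So $\|x\|\le v^{1/2}$ there, and we may take $D=2v^{1/2}$.

Let $k=\#\{i:\lambda_i>h_0\}$, so that $k\le4V(h_0)\le4v$. The first $k$ coordinates are monotone, and hence contribute at most $k^{1/2}D\le4v$ to the length. For $i>k$ we have

$$|m_i'|=|a_i'|=\frac{m_ia_i}{h},\qquad m_i(h)\le\frac{\lambda_i}h\le\frac{h_0}h\min\{1,2m_i(h_0)\}.$$

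In all four cases, the remaining coordinates therefore move with speed at most $4v^{1/2}h_0/h^2$. The total length is at most $4v+4v^{1/2}\le8v$. Lemma 2.1, (2.1) at $h_0$, and monotone convergence give

$$E\sup\{\langle\xi,x(h)\rangle^2:0<h<\infty,\ R(h)\le v\}\le Cv\log^2v .$$

Apply this on each set $\{2^jr_n\le R<2^{j+1}r_n\}$ to obtain

$$E\sup_h\frac{\langle\xi,x(h)\rangle^2}{R(h)^2}\le C\sum_{j\ge0}\frac{\log^2(2^{j+1}r_n)}{2^jr_n}\le C\eta_n^2 .$$

The endpoints $0$ and $\infty$ are included by continuity. □

**PROPOSITION 2.2.** *Under (A.1), uniformly in $h\in[0,\infty]$,*

$$nL=R\,(1+O_P(\eta_n)), \tag{2.2}$$

$$\|A\mathbf y\|^2=\|\mathbf e\|^2-2n\mu+R\,(1+O_P(\eta_n)), \tag{2.3}$$

$$n|\hat\mu-\mu|+\big|\|\mathbf e\|^2\hat\mu-n\mu\big|+\big|\|\mathbf e\|^2\hat\mu^2-n\mu^2\big|=O_P(\eta_n)R. \tag{2.4}$$

PROOF. The first two statements follow from Proposition 2.1 and the identities

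$$nL-R=\sum m_i^2(\varepsilon_i^2-1)-2\sum(a_i-a_i^2)\theta_i\varepsilon_i,$$

$$\|A\mathbf y\|^2-\|\mathbf e\|^2+2n\mu-R=\sum(m_i^2-2m_i)(\varepsilon_i^2-1)+2\sum a_i^2\theta_i\varepsilon_i .$$

For (2.4), note that $n^{1/2}\mu\le R^{1/2}\le r_n^{-1/2}R$. Then use in turn

$$\begin{aligned}
(\operatorname{tr}W)(\hat\mu-\mu)&=\textstyle\sum m_i(\omega_i-1)+(n-\operatorname{tr}W)\mu,\\
\|\mathbf e\|^2\hat\mu-n\mu&=\|\mathbf e\|^2(\hat\mu-\mu)+(\|\mathbf e\|^2-n)\mu,\\
\|\mathbf e\|^2\hat\mu^2-n\mu^2&=\hat\mu(\|\mathbf e\|^2\hat\mu-n\mu)+n\mu(\hat\mu-\mu).\qquad\square
\end{aligned}$$

By (2.2), the inefficiency of any selector $\hat h$ equals $(1+O_P(\eta_n))R(\hat h)/r_n$. Consider now

$$\mathrm{RCL}_n=n^{-1}\|A\mathbf y\|^2+2\sigma^2\hat\mu,\qquad \mathrm{RT}_n=\frac{n^{-1}\|A\mathbf y\|^2}{1-2\hat\mu},$$

with $\mathrm{RT}_n=\infty$ when $\hat\mu\ge1/2$. The second is a randomized form of the criterion $T$ of Rice (1984). It does not involve $\sigma$, and it is computed from the same two quantities as RGCV.

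**THEOREM 2.1.** *Let the design be arbitrary. Under (A.1), the minimizer of $\mathrm{RCL}_n$ has inefficiency $1+O_P(\eta_n)$. Under (A.1) and (A.3), the minimizer of $\mathrm{RT}_n$ has inefficiency $1+O_P(\eta_n+\tau_n)$. In particular, both are a.o.*

PROOF. Proposition 2.2 gives $n\,\mathrm{RCL}_n=\|\mathbf e\|^2+R(1+O_P(\eta_n))$ uniformly in $h$, which proves the first claim. Where $\hat\mu<1/2$, it also gives

$$n\,\mathrm{RT}_n-\|\mathbf e\|^2=\frac{R\,(1+O_P(\eta_n))}{1-2\hat\mu}.$$

So the left side is at least $R(1-O_P(\eta_n))$ for all $h$. By (2.4), $\hat\mu(h^*)=O_P(\eta_n+\tau_n)$. Hence at $h^*$ the left side is $r_n(1+O_P(\eta_n+\tau_n))$, and the second claim follows. □

## 3. Optimality of randomized GCV

Write $G=n\,\mathrm{RGCV}_n$, and let $\hat h$ be its minimizer. Under (A.1), Proposition 2.2 gives, uniformly in $h>0$,

$$G=\|\mathbf e\|^2+\frac{R-n\mu^2+O_P(\eta_n)R}{(1-\hat\mu)^2}. \tag{3.1}$$

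If (A.3) also holds, it follows that

$$G(\hat h)\le G(h^*)\le\|\mathbf e\|^2+r_n(1+O_P(\eta_n+\tau_n)). \tag{3.2}$$

The term $n\mu^2$ is familiar from the study of the expected criterion by Craven and Wahba (1979) and Golub, Heath and Wahba (1979). We must determine when it affects the minimizer. First we deal with small $h$, where the denominator in (3.1) may be close to zero and the expansion gives no information.

### 3.1. Consistency of RGCV

Girard's condition (A.4) says that a certain quantity tends to infinity. That quantity is $n-\operatorname{rank}X_n$ if $\lambda_n=0$, and $(\sum\lambda_i^{-1})^2/\sum\lambda_i^{-2}$ otherwise. Whenever we speak of iid errors, their law does not depend on $n$.

**LEMMA 3.1.** *Condition (A.4′) holds under (A.4). It also holds if the errors are iid with a continuous law.*

PROOF. The first quantity above equals $\nu_n$, and the second is at most $\nu_n^2$. This proves the first assertion.

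For the second, fix $K$. We show that $P(|\langle\mathbf u_n,\mathbf e\rangle+\theta_n|\le Kn^{-1/2})\to0$. By passing to subsequences, we may assume that the largest absolute coordinate of $\mathbf u_n$ either tends to 0 or stays above some $c>0$.

In the first case, Lindeberg's theorem shows that the distribution function of $\langle\mathbf u_n,\mathbf e\rangle$ converges uniformly to the standard normal one. In the second, condition on all errors except the one at that coordinate. The probability is then at most $\sup_xP(|e_1-x|\le Kn^{-1/2}/c)$, which tends to 0 because a continuous distribution function is uniformly continuous. □

As in Li (1985), consistency requires less of the eigenvalues than optimality does. We use the following condition.

**(A.5)** There is $\delta\in(0,1/4]$ such that $\lambda_q\le(1-\delta)\lambda_p$ for all large $n$, where $p=\lceil\delta n\rceil$ and $q=n+1-p$.

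**LEMMA 3.2.** *(A.2′) implies (A.5).*

PROOF. Otherwise, along a subsequence, $\lambda_q>(1-\delta_n)\lambda_p$, where $\delta_n\to0$, $p=\lceil\delta_nn\rceil$ and $q=n+1-p$. Then $n^{-1}\sum_{i>p}(\lambda_i/\lambda_p)^j\to1$ for $j=1,2$, so $\rho_n(p)\to1$. By (A.2′), $\lambda_1/\bar\lambda$ must be bounded on this subsequence. The first $p=o(n)$ eigenvalues are then negligible in both $\sum\lambda_i$ and $\sum\lambda_i^2$. Hence $\rho_n(0)\to1$, contrary to (A.2′). □

**LEMMA 3.3.** *Assume (A.5), and put $c=\delta^3/36$. For large $n$ and all $h>0$:*

(i) *If $\mu\le1/2$, then $V\ge(1+c)n\mu^2$.*

(ii) *If $\mu\ge1/2$, $1\le k\le p$ and $\tilde a_i=\min(a_i,a_{n-k+1})$, then $n\sum\tilde a_i^2\ge(1+c)(\sum\tilde a_i)^2$.*

PROOF. Suppose that a nonnegative vector $x$, with mean $\bar x$, has $p$ coordinates at least $b$ and $p$ coordinates at most $(1-\delta/3)b$. If $b\ge(1+\delta/6)\bar x$, each coordinate of the first group differs from $\bar x$ by at least $\delta\bar x/6$. Otherwise each coordinate of the second group does. In both cases $\sum x_i^2\ge(1+c)n\bar x^2$.

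By (A.5),

$$m_p-m_q=a_q-a_p=\frac{h(\lambda_p-\lambda_q)}{(\lambda_p+h)(\lambda_q+h)}\ge\delta m_pa_q .$$

Also $q\ge3n/4$. If $\mu\le1/2$, then $qm_q\le n/2$, so $a_q\ge1/3$ and $m_q\le(1-\delta/3)m_p$. Take $x=(m_i)$ and $b=m_p$.

If $\mu\ge1/2$, then $qa_p\le n/2$, so $m_p\ge1/3$ and $a_p\le(1-\delta/3)a_q$. Take $x=(\tilde a_i)$ and $b=a_q$. □

The next proof uses only an upper bound on the randomized denominator. This is why atoms in the probe are harmless.

**PROPOSITION 3.1.** *Under (A.4′) and (A.5), with probability tending to 1,*

$$G(h)\ge(1+c/4)\,n\qquad\text{for all }h\text{ such that }\mu(h)>1/2 .$$

PROOF. By continuity it suffices to consider $h>0$. We have $G/n=(n^{-1}\operatorname{tr}W)^2\,\Gamma$, where

$$\Gamma=n\sum a_i^2z_i^2\Big/\Big(\sum a_i\omega_i\Big)^2 .$$

Fix $\gamma\in(0,1)$ with $(1-\gamma)(1+\gamma)^{-4}(1+c)\ge1+c/2$, and fix an integer $k\ge4/\gamma$. Let $\mathcal E_k$ be the event that

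$$\sum_{i>n-j}z_i^2\ge(1-\gamma)j\quad\text{and}\quad\sum_{i>n-j}\omega_i\le(1+\gamma)j\qquad\text{for all }k\le j\le n. \tag{3.3}$$

With $\beta=\sum_{i>n-j}\theta_i^2$, the first sum has mean $j+\beta$ and variance at most $2\kappa j+8\beta$. The second has mean $j$ and variance at most $\kappa j$. So for a single $j$, the two inequalities with $\gamma/4$ in place of $\gamma$ fail with probability at most $C/(\gamma^2j)$.

Use this on the grid $j_0=k$, $j_{l+1}=\min\{n,\lceil(1+\gamma/4)j_l\rceil\}$, stopped at $n$. Consecutive grid points have ratio at most $1+\gamma/2$, and both sums are monotone in $j$. Hence the inequalities on the grid imply (3.3), and $P(\mathcal E_k^c)\le C_\gamma/k$.

The set $\{i:a_i>t\}$ is a final segment of $\{1,\dots,n\}$. It has at least $k$ elements if $t<a_{n-k+1}$, and fewer otherwise. Integrating (3.3) over these level sets gives, on $\mathcal E_k$ and for all $h>0$,

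$$\sum a_i^2z_i^2\ge(1-\gamma)\sum\tilde a_i^2,\qquad \sum a_i\omega_i\le(1+\gamma)\Big(\sum\tilde a_i+ka_n\Big).$$

Now let $\mu(h)>1/2$. If $ka_n\le\gamma\sum\tilde a_i$, Lemma 3.3(ii) gives $\Gamma\ge1+c/2$.

Otherwise $\sum a_i\le\sum\tilde a_i+ka_n\le Ka_n$, where $K=k(1+1/\gamma)$. Since $a_i/a_n\ge\lambda_n/\lambda_i$, this forces $\nu_n\le K$. Keeping only the last term in the numerator of $\Gamma$, we get

$$\Gamma\ge\frac{nz_n^2}{4K^2}\ge\frac{\nu_n+nz_n^2-K}{4K^2}.$$

The right side does not depend on $h$, and it tends to infinity in probability by (A.4′).

Since $n^{-1}\operatorname{tr}W\to1$, the probability that the assertion fails has upper limit at most $C_\gamma/k$. Let $k\to\infty$. □

**THEOREM 3.1 (Consistency at the optimal rate).** *Assume (A.1), (A.3), (A.4′) and (A.5). There is a constant $K$ such that, with probability tending to 1, $\mu(\hat h)\le1/2$ and $R(\hat h)\le Kr_n$. Moreover,*

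$$R(\hat h)-n\mu(\hat h)^2\le r_n(1+O_P(\eta_n+\tau_n)). \tag{3.4}$$

PROOF. By (3.2), $G(\hat h)/n\le1+o_P(1)$. So Proposition 3.1 gives the bound on $\mu(\hat h)$. On $\{\mu\le1/2\}$, Lemma 3.3(i) gives $R-n\mu^2\ge cR/(1+c)$. Hence (3.1) implies, uniformly on this set,

$$G-\|\mathbf e\|^2\ge(R-n\mu^2)(1-O_P(\eta_n)).$$

If the set contains $h=0$, it contains every $h$, and these inequalities extend to 0 by continuity. Comparison with (3.2) gives (3.4), and we may take $K=2(1+c)/c$. □

### 3.2. Optimality of RGCV

We can now prove the main result.

**THEOREM 3.2.** *Under (A.0), (A.1), (A.2′), (A.3) and (A.4′), RGCV is a.o. Its inefficiency is*

$$1+O_P\big(\eta_n+\tau_n+n\tau_n^2/r_n\big).$$

*The last term tends to 0 under (A.2), and it can be omitted if $\lambda_1/\bar\lambda$ is bounded.*

PROOF. Theorem 3.1 applies, by Lemma 3.2. In view of (3.4), optimality will follow from $n\mu(\hat h)^2=o_P(r_n)$. By passing to subsequences, we may assume that either (A.2) holds or $\lambda_1/\bar\lambda$ is bounded.

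Suppose that (A.2) holds. This step is a quantitative form of Lemma 3.1 of Li (1986). For $h>0$, let $k=\#\{i:\lambda_i>h\}\le4V$. For $i>k$ we have $m_i\le\lambda_i/h\le2m_i$, so

$$n\mu^2\le\frac{2k^2}n+2\rho_n(k)\sum_{i>k}\frac{\lambda_i^2}{h^2}\le V\Big(\frac{32V}n+8\rho_n(k)\Big).$$

At $h=0$ we have $n\mu^2=V^2/n$. For every fixed $K$, (A.2) and (A.3) give $\max_{k\le4Kr_n}\rho_n(k)\to0$. Thus $n\mu^2=o(r_n)$ uniformly on $\{R\le Kr_n\}$. This proves optimality, and also $n\tau_n^2/r_n\to0$.

Suppose instead that $\lambda_1\le K_1\bar\lambda$. Since $m_i\ge m_1\lambda_i/\lambda_1$, we have $m_1\le K_1\mu$. Also $r_n\le R(\infty)=\|\mathbf f\|^2$. Therefore

$$B\ge(1-m_1)^2\|\mathbf f\|^2\ge(1-2K_1\mu)\,r_n . \tag{3.5}$$

Subtract this from (3.4) and use Lemma 3.3(i). With probability tending to 1,

$$c\,n\mu(\hat h)^2\le V(\hat h)-n\mu(\hat h)^2\le r_n\big(2K_1\mu(\hat h)+O_P(\eta_n+\tau_n)\big). \tag{3.6}$$

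The right side is $o_P(r_n)$, because $\mu(\hat h)^2\le R(\hat h)/n=o_P(1)$. So RGCV is a.o. in this case too.

Optimality implies $R(\hat h)\le2r_n$, and hence $\mu(\hat h)\le\tau_n$, with probability tending to 1. The rates now follow from (3.4), (3.6) and (2.2). □

### 3.3. Necessity of the conditions

We need a lower bound on the fluctuations of quadratic forms.

**LEMMA 3.4.** *Let the errors be iid with a continuous law and a finite fourth moment. There is $b>0$ such that $E|\langle\mathbf e,H\mathbf e\rangle|\ge b$ for all $n$ and all symmetric $H$ with $\operatorname{tr}H=0$ and $\operatorname{tr}H^2=1$.*

PROOF. Write

$$Z=\langle\mathbf e,H\mathbf e\rangle=\sum_iH_{ii}(e_i^2-1)+2\sum_je_j\sum_{i<j}H_{ij}e_i .$$

By (1.1), $v\le EZ^2\le\kappa$, where $v=\min\{2,\operatorname{Var}e_1^2\}>0$. For martingale differences $d_j$, the inequalities of Burkholder (1973) and Minkowski give $\|\sum d_j\|_4^2\le C\sum\|d_j\|_4^2$. Applied twice, this bounds the double sum in $L^4$ by a constant.

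Split $e_i^2-1$ into a bounded centered variable and a centered remainder of $L^2$ norm at most $v/(2\kappa^{1/2})$. Then $Z=Z_1+Z_2$, with $\|Z_1\|_4\le C$ and $\|Z_2\|_2\le v/(2\kappa^{1/2})$. By Hölder's inequality,

$$v/2\le EZZ_1\le C\|Z\|_{4/3}\le C\kappa^{1/4}\|Z\|_1^{1/2}.\qquad\square$$

**THEOREM 3.3.** *Let the errors be iid with a continuous law and a finite fourth moment. Let the probe satisfy (A.0) and be independent of the errors; $W_n=I$ is allowed. Then RGCV is a.o. for every sequence $\mathbf f_n$ satisfying (A.1) and (A.3) if and only if (A.2′) holds.*

PROOF. Sufficiency follows from Theorem 3.2 and Lemma 3.1.

If (A.2′) fails, one of the two cases below occurs along a subsequence. It is enough to construct $\mathbf f_n$ along a further subsequence. At all other indices we may take $\mathbf f_n=n^{1/4}\mathbf u_n$, for which $n^{1/2}/2\le r_n\le n^{1/2}$. The signals that cause the failure will be multiples of $\mathbf u_1$, so they lie in the range of $X_n$. We may rescale the eigenvalues, since this only rescales $h$.

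*Case 1: $\lambda_1/\bar\lambda\to\infty$, and $\rho_n(k)\to\rho>0$ for some $k=k_n=o(n)$.*

Normalize so that $n^{-1}\sum_{i>k}\lambda_i^2=1$. Then $n^{-1}\sum_{i>k}\lambda_i\to\rho^{1/2}$, and so $\lambda_1\to\infty$. The function $g_n(h)=h^2V(h)/n$ is nondecreasing and at most $1+h^2k/n$. Along a further subsequence, $g_n(j)$ converges for every positive integer $j$, and these limits increase to some $\alpha\le1$. Choose integers $j_n\to\infty$ so slowly that

$$g_n(j_n)\to\alpha,\qquad g_n(j_n^3)\to\alpha,\qquad j_n^3=o(\lambda_1),\qquad (k+1)j_n^6=o(n).$$

Put $h_n=j_n^2$, $v_n=n/h_n^2$ and $\mathbf f=v_n^{1/2}(\lambda_1/h_n)\mathbf u_1$. At $h=h_n/t$, uniformly for $t$ in compact subsets of $(0,\infty)$,

$$B/v_n\to t^{-2},\qquad V/v_n\to\alpha t^2,\qquad n\mu^2/v_n\to\rho t^2 .$$

The first limit uses $h_n=o(\lambda_1)$, and the second uses the monotonicity of $g_n$. For the third, $|m_i-\lambda_i/h|\le(\lambda_i/h)^2$ gives

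$$h_n\mu=t\rho_n(k)^{1/2}+O(h_nk/n+t^2/h_n).$$

Since $n\mu^2\le V$, we have $\alpha\ge\rho>0$.

The monotonicity of $B$ and $V$ controls $R$ outside compact sets of $t$. It follows that $r_n/v_n\to2\alpha^{1/2}$, so (A.1) and (A.3) hold. It also follows that, for each neighborhood $J$ of $t^*=\alpha^{-1/4}$, there is $c_J>0$ such that for large $n$,

$$R(h_n/t)\ge(1+c_J)\,r_n\qquad\text{for all }t\notin J .$$

On the other hand, (2.4) and (3.1) show that $(G(h_n/t)-\|\mathbf e\|^2)/v_n$ converges in probability, uniformly on compact sets, to

$$\psi(t)=t^{-2}+(\alpha-\rho)t^2 .$$

Since $\psi'(t^*)=-2\rho t^*<0$, there are a point $t'$ and a compact neighborhood $J$ of $t^*$ with $\psi(t')<\min_J\psi$. Thus $h_n/\hat h\notin J$ with probability tending to 1, and RGCV is not a.o.

*Case 2: $\lambda_1/\bar\lambda\le K$ and $\rho_n(0)\to1$.*

Normalize so that $\bar\lambda=1$. Put

$$\Delta^2=\sum(\lambda_i-1)^2=o(n),\qquad \Delta_*=\max(\Delta,1),\qquad \theta^2=n^{1/2}/\Delta_*\to\infty,$$

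and take $\mathbf f=\theta\mathbf u_1$. Since $R\ge\theta^2a_1^2+nm_1^2/K^2$, we have $\theta^2/2\le r_n\le\theta^2$ for large $n$. So (A.1) and (A.3) hold.

Use the parameter $t=1/(1+h)$. Then $m_i\ge\lambda_it/K$, so $R\ge n\mu^2\ge nt^2/K^2$. It suffices to find $s_0>0$ such that the selected $t$ is at least $s_0/\Delta_*$ with probability bounded away from 0. Indeed, on that event $R(\hat h)/r_n\ge s_0^2\theta^2/K^2\to\infty$.

If $\Delta=0$, then $G$ is constant and the selected value is $t=1$. Otherwise put $x_i=(\lambda_i-1)/\Delta$ and $s=t\Delta$. Then $\sum x_i=0$, $\sum x_i^2=1$, $x_1\ge0$ and $a_i=(1-t)/(1+sx_i)$. Hence

$$G=(\operatorname{tr}W)^2\frac{N(s)}{D(s)^2},\qquad N(s)=\sum\frac{z_i^2}{(1+sx_i)^2},\qquad D(s)=\sum\frac{\omega_i}{1+sx_i}.$$

Consider $N$ and $D$ on $[0,1/2]$. They differ from $\|\mathbf y\|^2$ and $\operatorname{tr}W$, respectively, by at most $C\sum(z_i^2+\omega_i)|x_i|=O_P(n^{1/2})$. So $N/n$ and $D/n$ tend to 1 uniformly, in probability. Put

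$$Y=\sum x_i(\varepsilon_i^2-\omega_i),\qquad U=\sum x_i^2(\varepsilon_i^2+\omega_i).$$

The variables $\sum x_i\varepsilon_i^2$, $\sum x_i\omega_i$ and $U$ are $O_P(1)$. Also $z_i=\varepsilon_i$ for $i>1$, and $z_1^2\ge\varepsilon_1^2$ with probability tending to 1. Therefore, uniformly on $[0,1/2]$,

$$\frac n2\Big(\log\frac N{D^2}\Big)'=-\frac nN\sum\frac{x_iz_i^2}{(1+sx_i)^3}+\frac nD\sum\frac{x_i\omega_i}{(1+sx_i)^2}\le-Y+CsU+o_P(1).$$

We have $EY=0$ and $EY^2\le4\kappa$. By independence, Jensen's inequality and Lemma 3.4, $E|Y|\ge E|\sum x_i\varepsilon_i^2|\ge b$. Hence $EY_+\ge b/2$, and the Cauchy–Schwarz inequality gives

$$P(Y>b/4)\ge\pi_0:=b^2/(64\kappa).$$

Since $EU=2$, the event $\{Y>b/4,\ U\le4/\pi_0\}$ has probability at least $\pi_0/2$. Choose $s_0\in(0,1/2]$ with $4Cs_0/\pi_0\le b/8$. With probability at least $\pi_0/2-o(1)$, the function $N/D^2$ is then strictly decreasing on $[0,s_0]$. In that case $G$ is strictly decreasing in $t$ on $[0,s_0/\Delta_*]$, as required. □

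Continuity of the error law cannot be dropped from Theorem 3.3, even under Li's condition.

**THEOREM 3.4.** *Let the errors be iid with a finite fourth moment, and let their law have an atom. There are designs and signals satisfying (A.1), (A.2) and (A.3) for which*

$$\liminf P\big(L_n(\hat h)\ge\sigma^2/2\big)>0 .$$

*This holds for the normal probe, for the sign probe and for exact GCV.*

PROOF. Let $x_0$ be an atom. Take $X_n$ diagonal, with $\lambda_i=i^{-2}$ for $i<n$ and $\lambda_n=n^{-4}$. Then $\rho_n(k)\le C(k+1)/n$ for $k\le n/4$, so (A.2) holds.

Let $\theta_i=1$ for $i\le n^{1/2}$, let $\theta_n=-x_0$, and let the other coordinates be 0. Since $a_i^2+m_i^2\ge1/2$, we have $\lfloor n^{1/2}\rfloor/2\le r_n\le n^{1/2}+x_0^2$. So (A.1) and (A.3) hold.

The event $z_n=0$ has a fixed positive probability. At $h=n^{-4}$ we have $a_n=1/2$ and $a_i\le n^{-2}$ for $i<n$. For each of the three probes, $1/\omega_n=O_P(1)$. Hence, on this event,

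$$\|A(\hat h)\mathbf y\|^2\le G(\hat h)\le G(n^{-4})\le4n^{-4}\|\mathbf y\|^2(\operatorname{tr}W)^2/\omega_n^2=O_P(n^{-1}).$$

Thus $L(\hat h)=n^{-1}\|\mathbf e-A(\hat h)\mathbf y\|^2=1+o_P(1)$ on this event. □

## 4. Remarks

**REMARK 4.1.** If $\lambda_i=i^{-\alpha}$ with $\alpha\ge0$, comparison with integrals shows that (A.2′) holds exactly when $\alpha\ge1/2$. By Theorem 3.3, this is the exact threshold for both GCV and RGCV. If $\lambda_i\asymp i^{-\alpha}$ with $\alpha>1$, the decay typical of splines, then $\sum m_i\le C(1+V)$. So $\tau_n=O(r_n/n)$, and the inefficiency is $1+O_P(r_n^{-1/2}\log r_n+r_n/n)$. Here $\nu_n\asymp n$, so discrete errors are also allowed.

Condition (A.2′) also holds when the spectrum is bounded and has a nondegenerate limit law, as in the Marchenko–Pastur case. Such designs violate (A.2). For them, (3.5) shows that $h=\infty$ is itself a.o. under (A.1) and (A.3), and Theorem 3.2 says that RGCV does not overfit. When $\lambda_1/\bar\lambda\to\infty$, Theorem 3.3 shows that Li's condition cannot be weakened at all.

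**REMARK 4.2.** The failure in Case 1 can be large even for signals with $\|\mathbf f_n\|^2=n$. Fix $0<\rho<1$. Let $\lambda_1=n^{1/2}$, let $\lambda_i=1$ for $2\le i\le\rho n$, and let the other eigenvalues be 0. Take $\mathbf f=n^{1/2}\mathbf u_1$. At $h=n^{1/4}/t$,

$$n^{-1/2}R\to t^{-2}+\rho t^2,\qquad n^{1/2}\mu^2\to\rho^2t^2 .$$

Theorem 3.1 applies and confines the selected $t$ to a compact set. By (3.1), it converges in probability to $(\rho(1-\rho))^{-1/4}$. The inefficiency of RGCV therefore tends to

$$\frac{2-\rho}{2\sqrt{1-\rho}},$$

which is unbounded as $\rho\to1$. With the same data and the same probe, the inefficiency of $\mathrm{RT}_n$ tends to 1.

**REMARK 4.3.** Our bounds on the inefficiency have the same order for a single probe as for the exact trace. We do not claim that they are sharp. In regular kernel regression problems, the limit laws of Girard (1998) give more precise information on the cost of randomization.
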